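\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}

\title{On the Exact Modularity Gap of Hypernetworks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A function $y(x,I)$ of $m=m_1+m_2$ variables can be modeled by a primary network $q(x,e(I))$ that receives an embedding of $I$, or by a primary network $g(x;f(I))$ whose weights are generated from $I$. Galanti and Wolf separated the sizes of $q$ and $g$ for targets of smoothness $r=1$, under constant norm bounds and several assumptions on best approximators. We remove these assumptions and determine both sizes up to constant factors, for every $r$. For any non-affine Lipschitz activation with derivative of bounded variation, and polynomially bounded norms, the optimal sizes at error $\epsilon$ are
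\[
N_g\asymp\frac{\epsilon^{-m_1/r}}{\log(1/\epsilon)},\qquad
N_q\asymp\min\Big\{\frac{\epsilon^{-m/r}}{\log(1/\epsilon)},\frac{\epsilon^{-2m_1/r}}{\log^2(1/\epsilon)}\Big\}.
\]
For ReLU networks, a polynomial gap remains when the weights, the depth and the embedding are all unrestricted. The optimal sizes are then $N_g\asymp\epsilon^{-m_1/(2r)}$ and $N_q\asymp\epsilon^{-\min(m/2,\,2m_1/3)/r}$. We also prove that hypernetworks are modular, up to a factor $(m_2+1)^2$, for every continuous activation and every continuous target.
\end{abstract}

\section{Introduction}

Many models take two inputs with different roles. An input $I$ specifies a task, and an input $x$ is a query within that task. Since $I$ is processed once and there are many queries, the primary network, which handles $x$, should be small. An embedding method appends a vector $e(I)$ to the input of the primary network. A hypernetwork~\cite{ha} computes the weights of the primary network from $I$.

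Galanti and Wolf~\cite{gw} call a method \emph{modular} if its primary network need not be larger than a network fitted to each task separately. For $r$-smooth targets with $x\in\R^{m_1}$ and $I\in\R^{m_2}$, they give a hypernetwork whose primary network has size $O(\epsilon^{-m_1/r})$. For $r=1$, they bound the primary network of an embedding method from below by $\Omega(\epsilon^{-m})$ when the embedding dimension is fixed, and by $\Omega(\epsilon^{-\min(m,2m_1)})$ otherwise.

These results are conditional. Best approximators are assumed to be unique, to have bounded parameters, and to improve strictly when a neuron is added. The lower bounds also assume constant norms, and that no non-constant target is a neural network. Taken literally, the last condition cannot hold, since a small multiple of a neuron that operates within a $C^1$ piece of the activation is a target. In this paper, we prove the separation without these hypotheses and find its exact order.

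\medskip\noindent{\bf Contributions\quad}
{\bf (i)} Thm.~\ref{thm:net} gives the optimal rate of standard networks with polynomially bounded spectral complexity, for all non-affine activations of the kind considered in~\cite{gw}.
{\bf (ii)} Thm.~\ref{thm:emb}, our main result, gives the error of embedding methods as a function of both the size of the primary network and the embedding dimension. With Thm.~\ref{thm:hyp} for hypernetworks, it yields the exact orders in Cor.~\ref{cor:sizes}.
{\bf (iii)} Thm.~\ref{thm:mod} proves modularity for each continuous target individually, with any continuous activation.
{\bf (iv)} Thm.~\ref{thm:meta} bounds the size of the weight generator without structural assumptions on the target.

\medskip\noindent{\bf Related Work\quad}
The analysis of~\cite{gw} is based on the continuous widths of~\cite{devore}. It was carried over to operator learning in~\cite{lee}, under assumptions of the same type.

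The closest later result is that of Zhang~\cite{zhang}. There, a ReLU network of size $N$ and unrestricted depth has parameters that depend affinely on a code in $\R^k$, and the affine map is fixed for the whole target class. The sharp rate for $\alpha$-H\"older functions of $n$ variables, $\alpha\le1$, is $(N\min(k,N))^{-\alpha/n}$. One of the two terms in Thm.~\ref{thm:emb} has this form when the depth is unrestricted, $r=1$ and $k\le\sqrt N$. In an embedding method, however, the shared weights may depend on the target, the matrix that reads the code is counted, and the code must be continuous in $I$. Hence neither our lower bound nor our upper bound follows from~\cite{zhang}. We also treat higher smoothness, depth constraints and general activations.

For standard ReLU networks, optimal rates were developed in~\cite{y17,y18,yz,lu,shen,siegel}, and Nagler~\cite{nagler} obtained the sharp logarithmic factor for every smoothness. Together with the VC bounds of~\cite{gj,bhlm}, these works cover the piecewise linear case of Thm.~\ref{thm:net} with unrestricted weights. ReLU networks are emulated by many other activations in~\cite{zlz}. We need an emulation with polynomially bounded weights that assumes only bounded variation of $\sigma'$.

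Several of our tools are borrowed. We count sign patterns as in~\cite{gj,bmm,bhlm}, and treat shared and task-specific parameters separately, in the spirit of~\cite{baxter}. Our decoder combines bit extraction~\cite{bmm,y18}, a cached dictionary~\cite{y17}, incremental coding of Taylor polynomials~\cite{kt,yz}, and medians over shifted grids~\cite{lu,nagler}. Other sources are given where they are used.

\section{Problem Setup}

Let $\mathcal X=[-1,1]^{m_1}$ and $\mathcal I=[-1,1]^{m_2}$, with $m_1,m_2\ge1$ and $m=m_1+m_2$. The target is a function $y:\mathcal X\times\mathcal I\to\R$, and $y_I=y(\cdot,I)$. An {\bf embedding method} approximates $y$ by $q(x,e(I))$, where $q$ is a network and $e$ is a ReLU network of any size. A {\bf hypernetwork} approximates $y$ by $g(x;f(I))$, where $f$ is a ReLU network of any size that outputs the parameters of the network $g$.

\subsection{Terminology and Notations}

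For integers $r,n\ge1$, the class $\W_{r,n}$ consists of the $C^r$ functions on $[-1,1]^n$ with $\sum_{|\alpha|\le r}\|\partial^\alpha y\|_\infty\le1$. A $\sigma$-network of depth $L\ge1$ is a map
\[
u\mapsto W^{L+1}\sigma\big(W^L\cdots\sigma(W^1u+b^1)\cdots+b^L\big)+b^{L+1}.
\]
As in~\cite{gw}, its \emph{size} counts all entries of the matrices and biases, including zeros. Its \emph{spectral complexity} is $\mathcal C=\mathrm{Lip}(\sigma)^L\prod_i\|W^i\|_1$, where $\|W\|_1$ is the largest absolute column sum. We write $t_+=\max(t,0)$, and logarithms are to base $2$.

\begin{definition}[Admissible activation]
An activation $\sigma$ is admissible if it is Lipschitz, is not affine, and its derivative has a version $\sigma'$ of finite total variation on $\R$.
\end{definition}

Examples are ReLU, clipped ReLU, sigmoid, $\tanh$, $\arctan$, ELU, softplus and GELU.

\medskip\noindent{\bf Settings\quad} The primary network has size at most $N$, and the embedding has dimension at most $k$. We consider two settings. In each, $\Lambda$ and $\bar\Lambda$ can be thought of as lower and upper estimates of the number of bits that can be read from one parameter.
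\begin{enumerate}
\item {\bf Polynomial norms.} The activation is admissible and the depth is arbitrary. For a fixed exponent $A$, the primary network has $\mathcal C\le N^A$, and $\|e(I)\|_1\le N^A$. No bound is placed on individual weights or biases. We set $\Lambda=\bar\Lambda=\log N$.
\item {\bf Unrestricted norms.} The activation is admissible and piecewise linear with finitely many pieces. The primary network has depth at most $L$, where $L\le N$. We set $\Lambda=L\log(2N/L)$ and $\bar\Lambda=\min(L\log N,N)$.
\end{enumerate}
The constant norm bounds of~\cite{gw} fall within Setting~1. In Setting~2, $\Lambda$ and $\bar\Lambda$ have the same order if $L\le N^{1-\delta}$ for a fixed $\delta>0$. The choice $L=N$ leaves the depth unrestricted and gives $\Lambda=\bar\Lambda=N$.

We denote by $d_{\rm emb}(N,k)$ and $d_{\rm hyp}(N)$ the value of
\[
\inf_{\text{primary architecture}}\ \sup_{y\in\W_{r,m}}\ \inf_h\|h-y\|_\infty
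\]
for the two methods. Here $h$ ranges over all models with the given primary architecture, so all weights may depend on $y$. The same quantity for standard networks and $\W_{r,n}$ is $d_{\rm net}(N;n)$.

Constants $C$ and implied constants depend only on $\sigma,r,m$ and $A$. In the upper bounds, we assume that $N$, $k$, and $A$ or $L$ exceed a constant $C_0(\sigma,r,m)$. The lower bounds do not need this.

\section{Degrees of Approximation}

Standard networks provide the benchmark for modularity.

\begin{theorem}\label{thm:net}
In both settings, for $1\le n\le m$,
\[
(N\bar\Lambda)^{-r/n}\lesssim d_{\rm net}(N;n)\lesssim(N\Lambda)^{-r/n}.
\]
\end{theorem}

In Setting~1, the optimal size is therefore of order $\epsilon^{-n/r}/\log(1/\epsilon)$ for every admissible activation. The lower bound requires no continuity of the parameter selection. The upper bound shows that the universality assumed in~\cite{gw} holds automatically. It also shows that, without its assumptions, the bound $\Omega(\epsilon^{-n/r})$ of~\cite[Thm.~1]{gw} fails for every admissible activation. For ReLU, this was known. The proofs of all results are in the appendix.

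\section{Expressivity of the Two Methods}

\subsection{Comparing the sizes of $q$ and $g$}

\begin{theorem}[Embedding methods]\label{thm:emb}
Let $\kappa=\min(k,\sqrt N)$. In both settings,
\[
\min\big\{(N\bar\Lambda)^{-r/m},(\kappa\bar\Lambda)^{-r/m_1}\big\}
\lesssim d_{\rm emb}(N,k)\lesssim
\min\big\{(N\Lambda)^{-r/m},(\kappa\Lambda)^{-r/m_1}\big\}.
\]
The lower bound remains valid if $e$ is only required to be measurable and the error is measured in $L_1(\mathcal X\times\mathcal I)$.
\end{theorem}

The first term is attained by storing all of $y$ in $q$. The second is attained by storing $y_I$ in $e(I)$ and using $q$ as a decoder. The theorem says that no other way of sharing the information gains more than a constant factor when $\Lambda\asymp\bar\Lambda$.

\begin{theorem}[Hypernetworks]\label{thm:hyp}
In both settings,
\[
(N\bar\Lambda)^{-r/m_1}\lesssim d_{\rm hyp}(N)\lesssim(N\Lambda)^{-r/m_1}.
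\]
The upper bound is attained with only one layer of $g$ depending on $I$.
\end{theorem}

Solving these estimates for $N$ gives the following comparison.

\begin{corollary}\label{cor:sizes}
Let $\ell=\log(1/\epsilon)$. As $\epsilon\to0$, the least size budget of the primary network that achieves error $\epsilon$ on $\W_{r,m}$ has the following order.
\begin{center}\upshape
\begin{tabular}{lcc}
\toprule
&Setting 1, or Setting 2 with fixed $L\ge C_0$&Setting 2, any depth\\
\midrule
Hypernetwork&$\epsilon^{-m_1/r}/\ell$&$\epsilon^{-m_1/(2r)}$\\
Embedding, fixed $k\ge C_0$&$\epsilon^{-m/r}/\ell$&$\epsilon^{-\min(m/2,\,m_1)/r}$\\
Embedding, any $k$&$\min\{\epsilon^{-m/r}/\ell,\ \epsilon^{-2m_1/r}/\ell^2\}$&$\epsilon^{-\min(m/2,\,2m_1/3)/r}$\\
\bottomrule
\end{tabular}
\end{center}
For fixed $k$ or $L$, the constants may depend on them.
\end{corollary}

In every case, $q$ is larger than $g$ by a power of $1/\epsilon$. In Setting~1, Thm.~\ref{thm:emb} also shows that the second row holds for all $C_0\le k\le c\,\epsilon^{-m_1/r}/\ell$, with $c>0$ small. Thus, a larger embedding does not help until its dimension is comparable to the entire size of $g$.

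For $r=1$, the first column has the exponents of~\cite{gw}, divided by logarithms that our upper bounds show to be necessary in these settings. The last column shows that the separation holds without any norm constraint, although its exponents change.

The next result applies to individual targets, however easy they are to approximate.

\begin{theorem}[Modularity]\label{thm:mod}
Let $\sigma$ and $y$ be continuous. Suppose that an architecture $g_0$ of size $N$ satisfies $\inf_\theta\|g_0(\cdot;\theta)-y_I\|_\infty<\epsilon$ for every $I\in\mathcal I$. Then some hypernetwork approximates $y$ with error less than $\epsilon$, using a primary $\sigma$-network of the same depth and of size at most $(m_2+1)^2N$.
\end{theorem}

\noindent{\bf Proof sketch of Thm.~\ref{thm:emb}\quad}
{\bf (i)} The embedding enters $q$ through a matrix of rank at most $\kappa$. On a grid with $M$ points per axis, the model therefore has at most $N+\kappa M^{m_2}$ real degrees of freedom.
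{\bf (ii)} Each contributes $O(\bar\Lambda)$ bits, whereas an error of order $M^{-r}$ requires about $M^m$ bits. Hence $M^m\lesssim N\bar\Lambda$ or $M^{m_1}\lesssim\kappa\bar\Lambda$.
{\bf (iii)} Conversely, we encode $y_I$ by $O(\kappa)$ numbers with about $\Lambda$ bits each. The primary network selects a few of them according to $x$ and decodes them. A median over shifted grids in $\mathcal I$ allows the code to be continuous.
{\bf (iv)} For a general activation, our emulation of a ReLU costs a small power of $N$ neurons, while multiplication by a bit costs three. We arrange that the wide parts of the decoder use only the latter operation.

\subsection{Parameter Complexity of the Weight Generator}

In~\cite{gw}, the size of $f$ is bounded only for targets that have a smooth parameter selector of low rank. The following bound holds for all targets.

\begin{theorem}\label{thm:meta}
The upper bound in Thm.~\ref{thm:hyp} is attained with $f$ of constant depth and size $O(N(N\Lambda)^{m_2/m_1})$.
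\end{theorem}

In Setting~1, this size is $O(\epsilon^{-m/r}/\log(1/\epsilon))$. By Thm.~\ref{thm:net}, a hypernetwork with an optimal primary network then needs no more trainable parameters, up to a constant, than the best standard network for $\W_{r,m}$.

\section{Conclusions}

We determined the advantage of hypernetworks over embedding methods, up to constant factors, in the regimes of Cor.~\ref{cor:sizes}. Three questions are left open. In Setting~2, our bounds differ by at most a power of $\log N$ when $L=N^{1-o(1)}$ and $L=o(N)$; this gap is also open for standard networks~\cite{bhlm,nagler}. We do not prove lower bounds for smooth activations with unrestricted norms. Finally, our lower bounds apply under constant norm bounds, but we do not claim that they are attained there. All of the results concern expressivity and make no claim about training.

\appendix
\section{Preliminaries}

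\subsection{Classical Facts}

\begin{itemize}
\item[(F1)] For $s\ge V$, any $s$ polynomials of degree at most $D\ge1$ in $V$ variables take at most $(8eDs/V)^V$ sign vectors in $\{-1,0,1\}^s$~\cite[Cor.~2.1]{gj}. Hence the bound $(8eDs)^V$ holds for all $s\ge1$.
\item[(F2)] A fixed ball of $C^r([0,1]^n)$ contains, for every $D\ge2$, an $O((\log D)^{-r/n})$-net in the uniform norm with at most $D$ elements~\cite{kt}.
\item[(F3)] By higher-order reflection and a cutoff, each $y\in\W_{r,n}$ extends to a $C^r$ function on $\R^n$ whose derivatives up to order $r$ are bounded by $C$. We use this extension without further mention.
\end{itemize}

\subsection{Covering Networks of Bounded Spectral Complexity}

The weights and biases may be unbounded, so we normalize the layers and cover the resulting neurons as functions. A monotone decomposition plays a similar role for shallow networks in~\cite{sx}.

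\begin{lemma}\label{lem:cover}
Let $\sigma$ be admissible, $\Gamma,R\ge1$ and $0<a\le1$. Fix an architecture of size at most $N$. Its networks $q$ with $\mathcal C(q)\le\Gamma$ can be split into $(2N\Gamma R/a)^{CN}$ groups such that, within each group, the functions $q-q(0)$ differ by at most $a$ on $\{\|u\|_1\le R\}$.
\end{lemma}

\begin{proof}
Let $\lambda=\mathrm{Lip}(\sigma)$ and let $1/\delta$ be a positive integer. For $s>0$ and $\beta\in\R$, define
\[
\sigma_{s,\beta}(t)=\frac{\sigma(\beta+st)-\sigma(\beta)}{\lambda s}.
\]
This function is $1$-Lipschitz and vanishes at $0$. Write $\sigma'/\lambda=\tau_1-\tau_2$, with $\tau_1,\tau_2$ bounded and nondecreasing. The \emph{type} of $(s,\beta)$ is the list of integers $\lfloor\tau_j(\beta+st)/\delta\rfloor$, for $j=1,2$ and $t\in\delta R\mathbb Z\cap[-R,R]$. By monotonicity, it is determined by the position of $(s,\beta)$ relative to $O(\delta^{-2})$ lines. Hence there are $O(\delta^{-4})$ types.

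Suppose that $(s,\beta)$ and $(\tilde s,\tilde\beta)$ have the same type. Between consecutive grid points $t<t'$,
\[
|\tau_j(\beta+s\,\cdot)-\tau_j(\tilde\beta+\tilde s\,\cdot)|\le\tau_j(\beta+st')-\tau_j(\beta+st)+\delta .
\]
Integrating and summing over the intervals gives $|\sigma_{s,\beta}-\sigma_{\tilde s,\tilde\beta}|\le C\delta R$ on $[-R,R]$.

Networks with a zero matrix are constant and form one group. For any other network, of depth $L\le N$, put
\[
U^i=W^i/\|W^i\|_1,\qquad s_i=\lambda^{i-1}\prod_{j\le i}\|W^j\|_1,\qquad v^i(u)=\frac{h^i(u)-h^i(0)}{\lambda s_i},
\]
where $h^i$ is the output of hidden layer $i$, and put $v^0(u)=u$. If $\beta_{ij}$ is the pre-activation of neuron $j$ of layer $i$ at $u=0$, then
\[
v^i_j=\sigma_{s_i,\beta_{ij}}\big((U^iv^{i-1})_j\big),\qquad q-q(0)=\mathcal C(q)\,U^{L+1}v^L.
\]
In particular, $\|v^i\|_1\le R$. Group the networks by the types of their neurons, and by $\mathcal C(q)/\Gamma$ and the entries of the $U^i$, rounded down to multiples of $\delta$. There are at most $(C/\delta)^{CN}$ groups. Within a group,
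\[
\|v^i-\tilde v^i\|_1\le\|v^{i-1}-\tilde v^{i-1}\|_1+CN\delta R.
\]
The functions $q-q(0)$ therefore differ by at most $CN^2\Gamma R\delta$. Take $1/\delta=\lceil CN^2\Gamma R/a\rceil$.
\end{proof}

\subsection{Emulation by Admissible Activations}

A function of bounded variation is differentiable almost everywhere. Since $\sigma$ is not affine, there are points $t_0,t_1$ at which $\sigma'$ is differentiable and $\sigma'(t_0)\ne\sigma'(t_1)$. As $\sigma'$ is bounded, $|\sigma'(t_j+u)-\sigma'(t_j)|\le C|u|$ for all $u$ and $j=0,1$. Put $t_s=t_0+s(t_1-t_0)$ and
\[
G_\delta(s,z)=\frac{[\sigma(t_s+\delta z)-\sigma(t_s)]-[\sigma(t_0+\delta z)-\sigma(t_0)]}{\delta\,(\sigma'(t_1)-\sigma'(t_0))}.
\]
This is a network with three neurons, and a variant of the usual finite-difference constructions (see~\cite{kl}). Writing each bracket as an integral of $\sigma'$ gives, for all real $s,z$,
\begin{equation}\label{eq:gate}
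|G_\delta(s,z)|\le C|z|,\qquad |G_\delta(s,z)-s_0z|\le C|z|\big(|s-s_0|+\delta|z|\big)\quad(s_0\in\{0,1\}).
\end{equation}
Moreover, $\partial_zG_\delta(1,z)=1+O(\delta|z|)$ almost everywhere.

In the next lemma, the width does not depend on the accuracy exponent $j$.

\begin{lemma}\label{lem:relu}
Let $\sigma$ be admissible, and let $B\ge8$ and $j\ge j_0(\sigma)$ be integers. There is a $\sigma$-network of depth $3j+1$ and width $O(B^{30})$, with parameters bounded by $B^{O(j)}$, that is within $O(jB^{-j})$ of $t_+$ on $[-1,1]$.
\end{lemma}

\begin{proof}
{\bf Exponentials.} We obtain exponentials from translates of the activation, following an idea of~\cite{mm}. The distributional derivative $\mu$ of $\sigma'$ is a finite nonzero measure. Its Fourier transform is continuous and not identically zero, so $\hat\mu(\omega)\ne0$ for some $\omega\ne0$. For a large integer $R$, let
\[
\phi(u)=(1-|u|/R)_+,\qquad w(u)=\phi(u)e^{i\omega u},\qquad E=\sigma'*w.
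\]
Since $\phi$ is even and $1/R$-Lipschitz,
\[
E'(t)=(\mu*w)(t)=e^{i\omega t}\big(c_R+O(|t|/R)\big),\qquad c_R=\int\phi(u)e^{-i\omega u}\,d\mu(u).
\]
By dominated convergence, $|c_R|\ge|\hat\mu(\omega)|/2$ for large $R$. Integration gives
\begin{equation}\label{eq:exp}
e^{i\omega t}=1+\frac{i\omega}{c_R}\big(E(t)-E(0)\big)+O(t^2/R),\qquad E(0)=O(R).
\end{equation}
Divide $[-R,R]$ into intervals $J_p$ of length $1/R$, with left endpoints $u_p$. For every $t$, the sum $\sum_p\sigma'(t-u_p)\int_{J_p}w$ is within $\mathrm{Var}(\sigma')/R$ of $E(t)$.

{\bf A steep ramp.} Let $\chi(t)=2B(1-B|t|)_+$. It is $2B^2$-Lipschitz, so on $[-\pi,\pi]$ it is within $1/(2B)$ of its Fej\'er mean of some degree $Q=O(B^4)$. The coefficients of this mean have modulus at most $1$. For $1\le|l|\le Q$, replace $e^{ilt}$ by the discretized form of~\eqref{eq:exp} at $lt/\omega$. On $[-2,2]$, the total error is $O(Q^3/R)$, which is at most $1/(4B)$ for a suitable $R=O(B^{13})$.

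Taking real parts, we obtain a constant of size $O(QR)$ plus a combination of $O(QR^2)=O(B^{30})$ functions $\sigma'(lt/\omega-u_p)$. Each of these is the derivative of a multiple of a neuron. The constant is matched within $1/(4B)$ by a multiple of $\partial_tG_{\delta'}(1,t)$, with $\delta'=1/(CBQR)$. Hence there is a network $h$ of depth one and width $O(B^{30})$, with parameters $B^{O(1)}$, such that
\[
h(0)=0,\qquad |h'-\chi|\le1/B\quad\text{almost everywhere on }[-2,2].
\]

{\bf Iteration.} For $t\ge0$, we have $\min(Bt,1)\le\int_0^t\chi\le1$. Thus $\min(Bt/2,1/2)\le h(t)\le2$ on $[0,2]$. On $[1/2,2]$, the function $\chi$ vanishes, so $h$ is a $1/B$-Lipschitz self-map of this interval. Let $p^+$ be its fixed point, and let $\delta=B^{-j}$. As $B/2\ge\sqrt B$, every $t\in[\delta,1]$ lies in $[1/2,2]$ after $2j$ iterations. It is within $2\delta$ of $p^+$ after $j$ more. The same argument on the negative side gives a fixed point $p^-\in[-2,-1/2]$. Consequently,
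\[
S(t)=\frac{h^{\circ3j}(t)-p^-}{p^+-p^-}
\]
is within $2\delta$ of $\mathbf 1[t>0]$ for $\delta\le|t|\le1$.

In parallel, pass $t$ through $3j$ copies of $G_\delta(1,\cdot)$. By~\eqref{eq:gate}, the result is $\tilde t=t(1+O(j\delta))$, provided that $j_0$ is large enough. Output $G_\delta(S(t),\tilde t)$. The error is $O(j\delta)$, by the second bound in~\eqref{eq:gate} for $|t|\ge\delta$ and by the first for $|t|<\delta$.
\end{proof}

For the constructions, we fix $N\ge2$ and put
\[
\eta=\frac1{2m+62},\qquad B=\lceil(2N)^\eta\rceil+8,\qquad\text{so that}\quad B^{m+31}=O(\sqrt N).
\]
A quantity is \emph{moderate} if its modulus is at most $N^C$, with $C$ independent of $A$.

A \emph{circuit} is a layered network whose units are ReLUs or \emph{gates} $(s,z)\mapsto sz$. The arguments of each unit are affine functions of the preceding layer. An input is \emph{regular} if the control $s$ of every gate lies in $\{0,1\}$. A gate with control $1$ carries a value to the next layer. A layer is \emph{standard} if it has $O(\sqrt N)$ gates and $O(B^{m+1})$ ReLUs.

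\begin{lemma}\label{lem:emul}
Consider a circuit with $O(\sqrt N)$ inputs and moderate coefficients, and let $Q\ge1$ be moderate.
\begin{enumerate}
\item[(a)] Let $\sigma$ be admissible, and suppose that the circuit consists of $O(1)$ standard layers. Then a $\sigma$-network of constant depth, width $O(\sqrt N)$ and moderate parameters approximates it within $1/Q$ at all regular inputs bounded by $Q$.
\item[(b)] Let $\sigma$ be as in Setting~2. Then, whatever its depth, the circuit is computed exactly at these inputs by replacing each unit with $O(1)$ neurons in one layer.
\end{enumerate}
In both cases, the subnetworks that replace the units depend on the coefficients of the circuit only through an upper bound on their moduli.
\end{lemma}

\begin{proof}
(a) All values in the circuit are bounded by a moderate $Q'\ge1$. Let $\delta=B^{-j}$. Replace each ReLU by the network of Lem.~\ref{lem:relu}, rescaled to $[-2Q',2Q']$. Replace each gate by $G_\delta$ followed by $3j$ copies of $G_\delta(1,\cdot)$. Merge consecutive affine maps. The width is $O(\sqrt N+B^{m+31})=O(\sqrt N)$.

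At a regular input, \eqref{eq:gate} and Lem.~\ref{lem:relu} show that an error $\varepsilon$ in one circuit layer causes an error of at most $N^C(\varepsilon+j\delta)$ in the next, as long as this quantity is at most $1$. Here $C$ does not depend on $j$. There are $O(1)$ layers, so a sufficiently large constant $j$ gives the claim.

(b) For $s\in\{0,1\}$ and $|z|\le Q'$, we have $sz=(z+Q'(2s-1))_+-Q's_+$. With $Q'$ large enough, this turns the circuit into a ReLU network. At a breakpoint $t_*$ of $\sigma$ with left and right slopes $\alpha\ne\beta$,
\[
\sigma(t_*+\delta t)=\sigma(t_*)+\delta\alpha t+\delta(\beta-\alpha)t_+
\]
for bounded $t$ and small $\delta$. A second neuron, in a piece of nonzero slope, cancels the linear term, as in~\cite{y17}.
\end{proof}

\subsection{Small Networks and Shifted Grids}

A ReLU network is \emph{small} if it has constant depth, moderate parameters and width $O(B^{m+1})$. The following constructions are known~\cite{y17,y18,lu}. We include proofs to keep track of the bounds.

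\begin{lemma}\label{lem:small}
Let $Q\ge1$ and $1/\gamma\ge1$ be moderate. Small networks can compute:
\begin{enumerate}
\item[(a)] the base-$B$ digits of $\lfloor t\rfloor$, using width $O(B)$, for $t\in[0,Q]$ with fractional part at most $1-\gamma$;
\item[(b)] the product of two numbers in $[-Q,Q]$, within $1/Q$;
\item[(c)] the map $(i,v)\mapsto\psi_i(v)$, within $O(1/D)$, where $2\le D\le B$, $n\le m$, and $\psi_0,\dots,\psi_{D-1}$ lie in a fixed ball of $C^1([0,1]^n)$;
\item[(d)] the median of a fixed odd number of reals.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For such $t$ and any integer $p$, we have $\mathbf 1[t\ge p]=((t-p+\gamma)_+-(t-p)_+)/\gamma$. If $t<B^{j+1}$, its leading digit is $\sum_{i=1}^{B-1}\mathbf 1[t\ge iB^j]$. Subtract $B^j$ times this digit and repeat. There are $O(1)$ digits.

(b) Let $\varphi(t)=t(1-t)$, and let $\varphi_B$ be its piecewise linear interpolant at the points $i/B$ of $[0,1]$. Let $h$ interpolate the values $0,1,0,1,\dots$ at the same points. Then $\varphi=\varphi_B+B^{-2}\varphi\circ h$. Applying this identity $j$ times and dropping the remainder gives error at most $B^{-2j}$. Polarization and rescaling give the product.

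(c) Interpolate the data $(i,\nu)\mapsto\psi_i(\nu/D)$, $\nu\in\{0,\dots,D\}^n$, on the Kuhn triangulation with vertices $\mathbb Z^{n+1}$, and evaluate at $(i,Dv)$. The interpolant is a combination of $O(D^{n+1})$ translates of one fixed piecewise linear hat function, which is a ReLU network.

(d) The median is a fixed composition of maxima and minima.
\end{proof}

For an integer $M\ge2$, a point $x\in[-1,1]^n$ and a shift $c\in\{0,\dots,2n\}$, write
\begin{equation}\label{eq:grid}
\frac M4(x+\mathbf 1)+\frac{c}{2n+1}\mathbf 1=\nu+v,\qquad\nu\in\{0,\dots,M-1\}^n,\quad v\in[0,1)^n.
\end{equation}
The shift is \emph{good} for $x$ if all coordinates of $v$ are at most $1-1/(2n+1)$. Each coordinate excludes at most one shift, so at least $n+1$ shifts are good. Thus, if the values attached to the good shifts are within $\epsilon$ of a number, so is the median over all shifts. For moderate $M$, Lem.~\ref{lem:small}(a) computes $\nu$ and $v$ whenever the shift is good.

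\section{Proofs of the Main Results}

\subsection{Lower Bounds in Thms.~\ref{thm:net}--\ref{thm:hyp}}

Fix an architecture for $q$, with embedding dimension $k'\le k$ and first hidden width $w$. Then $k'w\le N$. Let $W'$ be the block of $W^1$ that acts on $e$. If $k'>w$, replace $W'$ by $\|W'\|_1\mathrm{Id}_w$ and $e$ by $W'e/\|W'\|_1$, or by $0$ if $W'=0$. This preserves the model and $\mathcal C(q)$, and increases neither the size nor $\|e(I)\|_1$. We may therefore assume that $k'\le\kappa$.

\begin{lemma}\label{lem:count}
Let $X\subset[-1,1]^m$ be a product grid with $M$ points per axis. Let $V=N+k'M^{m_2}$ and $a=c_0M^{-r}$, for a constant $0<c_0\le1$. The models $h=q(x,e(I))$ with $\min_X|h|\le2$ can be split into $\Pi$ groups, where
\[
\log\Pi\le CV\bar\Lambda\Big(1+\frac{\log M}{\log N}\Big),
\]
so that no two models $h,\tilde h$ in a group satisfy $h\ge a/2$ and $\tilde h\le-a/2$ at the same point of $X$.
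\end{lemma}

\begin{proof}
On $X$, the model is determined by the parameters of $q$ and by $M^{m_2}$ values of $e$. These are at most $V$ real variables.

{\bf Setting 1.} Put $\Gamma=N^A$ and $R=m_1+N^A$. The inputs of $q$ have $\ell_1$ norm at most $R$, and $q$ is $\Gamma$-Lipschitz in this norm. Hence $|q(0)|\le2+\Gamma R$. Take the groups of Lem.~\ref{lem:cover} at accuracy $a/4$. Refine them by fixing $q(0)$ within $a/4$, and each coordinate of each value of $e$ within $a/(4N\Gamma)$. Two models in a group now differ by at most $3a/4$ on $X$, and $\log\Pi\le CV\log(NM)$.

{\bf Setting 2.} Group the models by their signs on $X$. Suppose that the linear piece used by each neuron in the first $i-1$ layers is fixed at each point of $X$. The pre-activations of layer $i$ are then fixed polynomials of degree at most $i+1$ in the variables. Comparing them with the breakpoints requires the signs of at most $CNM^m$ polynomials. Applying (F1) to each layer in turn, including the output, gives $\log\Pi\le CVL\log(NM)$.

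Alternatively, list these polynomials for every point of $X$ and every assignment of pieces to the at most $N$ neurons. The list has at most $C^NM^m$ members, of degree at most $N+2$. By induction on the layers, their signs determine the signs of the outputs. One application of (F1) gives $\log\Pi\le CV(N+\log M)$. The two bounds together imply the claim.
\end{proof}

\begin{proof}[Proof of the lower bound in Thm.~\ref{thm:emb}]
Divide $[-1,1]^m$ into $M^m$ equal cubes, with centers $\xi_\nu$. Fix a smooth function $\phi$, supported in $(-1,1)^m$ and equal to $1$ on $[-1/2,1/2]^m$. For a small enough $c_0$ and $a=c_0M^{-r}$, the functions
\[
y_s=a\sum_\nu s_\nu\,\phi\big(M(\cdot-\xi_\nu)\big),\qquad s\in\{-1,1\}^{M^m},
\]
belong to $\W_{r,m}$. Suppose that each has a model $h_s$ with $\|h_s-y_s\|_{L_1}\le a/40$. Then
\[
\int_{[-1/2,1/2]^m}\sum_\nu|h_s(\xi_\nu+u/M)-as_\nu|\,du\le M^ma/40.
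\]
Choose $u$ for which the average of the integrand over $s$ is at most $M^ma/40$, and let $X=\{\xi_\nu+u/M\}$. For at least half of the vectors $s$, the integrand is at most $M^ma/20$. For each such $s$, we have $|h_s-as_\nu|\le a/2$ at all but $M^m/10$ points of $X$.

Apply Lem.~\ref{lem:count} to these models. If $h_s$ and $h_{\tilde s}$ are in the same group, then $s$ and $\tilde s$ differ in at most $M^m/5$ coordinates. The binary entropy of $1/5$ is less than $3/4$, so a group accounts for at most $2^{3M^m/4}$ vectors. Hence
\begin{equation}\label{eq:need}
\log\Pi\ge M^m/4-1.
\end{equation}
For $t\ge2$, take
\[
M=\Big\lceil t\max\big\{(N\bar\Lambda)^{1/m},(\kappa\bar\Lambda)^{1/m_1}\big\}\Big\rceil.
\]
Then $V\bar\Lambda\le2M^m/t$ and $t\le M\le2tN^2$. Lem.~\ref{lem:count} gives $\log\Pi\le CM^m(\log t)/t$, which contradicts~\eqref{eq:need} for a large constant $t$. Thus some $y_s$ has $L_1$ distance at least $a/40$ from all models. Since $\|\cdot\|_{L_1}\le2^m\|\cdot\|_\infty$, the bound follows in both norms.
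\end{proof}

The same proof, with $m=m_1=n$ and $m_2=\kappa=0$, gives the lower bound in Thm.~\ref{thm:net}. Targets that do not depend on $I$ show that $d_{\rm hyp}(N)\ge d_{\rm net}(N;m_1)$. This gives the lower bound in Thm.~\ref{thm:hyp}.

\subsection{Existence of a Decoder}

\begin{lemma}\label{lem:dec}
Let $1\le n\le m$, $1\le K,T\le N$ and $2\le D\le B$ be integers. There are circuits $F_0,\dots,F_{2n}$, depending on $x\in[-1,1]^n$ and on a table $z\in[0,1]^{O(K)}$, with the following properties.
\begin{enumerate}
\item[(a)] Every $y\in\W_{r,n}$ has a table $z$ such that, for every $x$, at least $n+1$ of the circuits have a regular input and satisfy
\[
|F_c(x,z)-y(x)|\le C(KT\log D)^{-r/n}.
\]
\item[(b)] Each circuit has moderate coefficients. It consists of $O(1)$ standard layers and $O(T)$ consecutive layers of width $O(D)$.
\item[(c)] The table can be stored in the coefficients of one layer, which are then affine in $z$. If $K\le\sqrt N$, it can instead be supplied as an input.
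\end{enumerate}
\end{lemma}

\begin{proof}
Put $K_0=\lceil K^{1/n}\rceil+1$, $T_0=\lceil T^{1/n}\rceil$ and $M=K_0T_0$. Fix a shift $c$ in~\eqref{eq:grid}. We construct $F_c$, and its part of the table, so that the conclusion of (a) holds whenever $c$ is good for $x$.

{\bf Local descriptions.} Define $Y$ on $\R^n$ by $Y(\xi)=M^ry(x)$, where $\xi$ is the left side of~\eqref{eq:grid}. The derivatives of $Y$ of order $r$ are bounded by $C$. Let $p_\nu(v)$ be the Taylor polynomial of degree $r-1$ of $v\mapsto Y(\nu+v)$ at $0$, with its coefficients rounded to the nearest integers. These coefficients are $O(M^r)$.

By Taylor's theorem, the residuals $R_\nu(v)=Y(\nu+v)-p_\nu(v)$ lie in a fixed ball of $C^r([-1,2]^n)$. By (F2), there are $\psi_0,\dots,\psi_{D-1}$, independent of $y$ and bounded in $C^r([0,1]^n)$, and indices $i_\nu$ such that
\begin{equation}\label{eq:res}
|R_\nu-\psi_{i_\nu}|\le C(\log D)^{-r/n}\quad\text{on }[0,1]^n.
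\end{equation}
If $\|\nu-\nu'\|_1=1$, then
\begin{equation}\label{eq:inc}
p_\nu(v)-p_{\nu'}(v+\nu-\nu')=R_{\nu'}(v+\nu-\nu')-R_\nu(v).
\end{equation}
The left side has integer coefficients and degree less than $r$. The right side is bounded by $C$ on $[0,1]^n$. These increments therefore belong to a finite set $\mathcal A$ that depends only on $r$ and $n$. We include $0$ in $\mathcal A$.

{\bf The table.} Divide the cells into $K_0^n=O(K)$ cubic blocks of $T_0^n=O(T)$ cells. Order each block along a path $\nu_1,\nu_2,\dots$ of neighboring cells, using the same path in all blocks up to translation. Let $\Delta_1=0$. For $t>1$, let $\Delta_t$ be the increment~\eqref{eq:inc} for $\nu=\nu_t$ and $\nu'=\nu_{t-1}$. Encode $(\Delta_t,i_{\nu_t})$ by a letter $a_t\in\{0,\dots,D'-1\}$, where $D'=|\mathcal A|D$. For each block, the table contains the coefficients of $p_{\nu_1}$, rescaled to $[0,1]$ by a fixed affine map, and the number
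\[
\zeta=\sum_t2a_t(2D')^{-t}\in[0,1).
\]

{\bf Selecting the block.} Using Lem.~\ref{lem:small}(a), compute $\nu$ and $v$. Using it again with $\gamma=1/T_0$, compute the index $j$ of the block of $\nu$ and the position $\rho\in\{0,\dots,T_0-1\}^n$ of $\nu$ in that block.

Suppose first that $K\le\sqrt N$ and that the table is an input, carried forward by gates. The indicator $\mathbf 1[j=i]$ is the product of $O(1)$ factors $(1-|j_l-i_l|)_+$, where $j_l,i_l$ are base-$B$ digits. As $i$ varies, only $O(B)$ distinct factors occur. Hence all the indicators are computed by $O(1)$ layers with $O(B)$ ReLUs and $O(\sqrt N)$ gates. One more layer of gates computes $\sum_i\mathbf 1[j=i]z_i$, where $z_i$ lists the $O(1)$ entries of block $i$.

If the table is stored, write $j=j'\lceil\sqrt N\rceil+j''$ by integer division. Both $j'$ and $j''$ have $O(\sqrt N)$ possible values, so their indicators can be computed as above. Then
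\[
z_j=\sum_{i''}\mathbf 1[j''=i'']\Big(\sum_{i'}z_{i'\lceil\sqrt N\rceil+i''}\,\mathbf 1[j'=i']\Big),
\]
with missing entries set to zero. This takes one layer of $O(\sqrt N)$ gates, whose coefficients hold the table.

{\bf Scanning the block.} The circuit makes one step for each cell of the path. At step $t$, the current value of $\zeta$ satisfies $2D'\zeta\in[2a_t,2a_t+1]$. These intervals are separated by gaps of length $1$, so one layer of $O(D)$ ReLUs computes $a_t$, $\Delta_t$ and $i_{\nu_t}$. Replace $\zeta$ by $2D'\zeta-2a_t$. For $t>1$, obtain the coefficients of $p_{\nu_t}$ from those of $p_{\nu_{t-1}}$ and $\Delta_t$ by~\eqref{eq:inc}. This is a linear map that depends only on $t$.

Let $\rho_t$ be the position of the $t$-th cell in a block. Using gates with control $(1-\|\rho-\rho_t\|_1)_+\in\{0,1\}$, add $i_{\nu_t}$ and the coefficients of $p_{\nu_t}$ to accumulators that start at zero. Only $O(1)$ values pass from one step to the next. After $O(T)$ layers of width $O(D)$, the accumulators hold $i_\nu$ and the coefficients of $p_\nu$.

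{\bf Evaluation.} By Lem.~\ref{lem:small}(b,c), a small network evaluates $p_\nu(v)+\psi_{i_\nu}(v)$ within $O(1/D)$. Multiply the result by $M^{-r}$. By~\eqref{eq:res} and $M^n\ge KT$, the error is at most $C(KT\log D)^{-r/n}$. For a good shift, every control used above is $0$ or $1$.
\end{proof}

\subsection{Upper Bounds in Thms.~\ref{thm:net}--\ref{thm:hyp} and Proof of Thm.~\ref{thm:meta}}

\begin{proof}
It suffices to obtain size $O(N)$, embedding dimension $O(k)$ and, in Setting~2, depth $O(L)$. We can then divide $N,k,L$ by a large constant and round down, which changes $\kappa$ and $\Lambda$ only by constant factors.

In Lem.~\ref{lem:dec}, take
\[
(T,D)=(1,B)\ \text{ in Setting 1},\qquad (T,D)=\big(L,\lceil(2N/L)^\eta\rceil\big)\ \text{ in Setting 2}.
\]
In both cases, $T\log D\gtrsim\Lambda$ and $TD^2=O(N)$.

Each primary network below consists of $O(1)$ decoder circuits in parallel, followed by a small network. We convert it into a $\sigma$-network by two applications of Lem.~\ref{lem:emul}. First emulate the circuits. Their outputs are accurate at regular inputs and bounded at all inputs in the domain. In Setting~1, this bound is moderate, because $\sigma$ is Lipschitz, the depth is constant and the parameters are moderate. Then emulate the small network on this entire range, which is possible because it has no gates. The reciprocals of the desired errors are moderate, so the emulation changes these errors by at most a constant factor.

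The resulting size is $O(N+TD^2)=O(N)$. In Setting~2, the depth is $O(L)$. In Setting~1, the spectral complexity is moderate, and hence at most $N^A$ when $A\ge C_0$.

{\bf Standard networks.} Take $K=N$, store the table, and output the median of $F_0,\dots,F_{2n}$. The error is $O((N\Lambda)^{-r/n})$, which proves Thm.~\ref{thm:net}. With $n=m$ and $e(I)=I$, it also gives the first term of the upper bound in Thm.~\ref{thm:emb}.

{\bf A continuous code.} Let $1\le K\le N$, $\epsilon=(KT\log D)^{-r/m_1}$ and $M_2=\lceil\epsilon^{-1/r}\rceil+1$. Apply~\eqref{eq:grid} to $I$, with $n=m_2$ and $M=M_2$. Let $\ell_s$ be the tensor-product Lagrange polynomials for the nodes $s\in\{0,1/r,\dots,(r-1)/r\}^{m_2}$. Let $I_{c,\nu,s}\in\R^{m_2}$ be the point with grid coordinates $\nu+s$ under the shift $c$. Interpolation at these nodes has bounded norm and reproduces polynomials of degree less than $r$. Taylor's theorem therefore gives
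\begin{equation}\label{eq:lag}
\Big|y(x,I)-\sum_s\ell_s(v)\,y(x,I_{c,\nu,s})\Big|\le CM_2^{-r}\le C\epsilon.
\end{equation}
After division by a fixed constant, each slice $y(\cdot,I_{c,\nu,s})$ belongs to $\W_{r,m_1}$. Let $z_{c,\nu,s}$ be its table from Lem.~\ref{lem:dec}.

We construct a ReLU network $e$ that outputs $v$ and $(z_{c,\nu,s})_s$ for each shift $c$ that is good for $I$. For every shift, $O(1)$ layers of width $O(B)$ compute $v$, clipped to $[0,1]^{m_2}$, and a scalar index of $\nu$. A last hidden layer of width $O(M_2^{m_2})$ carries $v$ and interpolates the tables piecewise linearly in this index, with constant extension. Thus $e(I)\in[0,1]^{O(K)}$ for every $I$, including the coordinates of shifts that are not good.

For each pair $(c,s)$, the primary network runs the $2m_1+1$ decoder circuits on the corresponding table, takes their median and undoes the normalization. For each $c$, it then evaluates the sum in~\eqref{eq:lag} within $\epsilon$, using Lem.~\ref{lem:small}(b). Finally, it takes the median over $c$. Every good $c$ yields a value within $C\epsilon$ of $y(x,I)$, so the output has error at most $C\epsilon$.

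{\bf Embedding methods.} Take $K=\lfloor\kappa\rfloor$ and supply $e(I)$ as an input. Its dimension and its $\ell_1$ norm are $O(\kappa)$, and the error is $O((\kappa\Lambda)^{-r/m_1})$. This completes the proof of Thm.~\ref{thm:emb}.

{\bf Hypernetworks.} Take $K=N$ and store the tables. The circuits have the same layout, so all tables lie in the same layer. Introduce the vectors $v$ as biases in that layer and carry them forward. Emulation composes the affine map of this layer with fixed affine maps on both sides. Hence one layer of the $\sigma$-network $g$ depends affinely on $e(I)$, and all other layers are fixed. The error is $O((N\Lambda)^{-r/m_1})$, which proves Thm.~\ref{thm:hyp}.

The generator $f$ is $e$ followed by an affine map, so it has the hidden layers of $e$ and $O(N)$ outputs. Its size is
\[
O\big(B^2+(B+N)M_2^{m_2}\big)=O\big(N(N\Lambda)^{m_2/m_1}\big),
\]
since $T\log D\lesssim\Lambda$. This proves Thm.~\ref{thm:meta}.
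\end{proof}

\subsection{Proof of Thm.~\ref{thm:mod}}

We use $m_2+1$ copies of $g_0$, and change the parameters of a copy only where its output is switched off. The covering is the classical colored covering of dimension theory~\cite{ostrand}.

\begin{proof}
The sets $U_\theta=\{I:\|g_0(\cdot;\theta)-y_I\|_\infty<\epsilon\}$ form an open cover of the compact set $\mathcal I$. By the Lebesgue number lemma, there is $\delta>0$ such that the intersection of $\mathcal I$ with any cube of side $\delta$ lies in some $U_\theta$.

Put $\gamma=1/(m_2+1)$. For $c=0,\dots,m_2$, let $O_c$ be the union of the open cubes
\[
\delta\big(\nu+c\gamma\mathbf 1+(0,1-\gamma/2)^{m_2}\big),\qquad\nu\in\mathbb Z^{m_2}.
\]
Each coordinate of a point excludes at most one value of $c$. Hence the sets $O_c$ cover $\mathcal I$, and
\[
\lambda_c(I)=\frac{\mathrm{dist}(I,\R^{m_2}\setminus O_c)}{\sum_{c'}\mathrm{dist}(I,\R^{m_2}\setminus O_{c'})}
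\]
is a continuous partition of unity.

For each cube that meets $\mathcal I$, choose $\theta$ such that the intersection lies in $U_\theta$. For fixed $c$, these finitely many cubes have disjoint closures. By Tietze's theorem, the chosen values extend to a continuous map $\theta_c:\mathcal I\to\R^N$. Define
\[
h(x,I)=\sum_{c=0}^{m_2}\lambda_c(I)\,g_0(x;\theta_c(I)).
\]
Whenever $\lambda_c(I)>0$, the corresponding copy of $g_0$ has error less than $\epsilon$. By convexity and compactness, $\|h-y\|_\infty<\epsilon$.

The function $h(\cdot,I)$ is computed by the architecture $g$ obtained by multiplying the hidden widths of $g_0$ by $m_2+1$. Its size is at most $(m_2+1)^2N$, and its parameter vector $\Theta(I)$ is continuous in $I$. ReLU networks are dense in the continuous maps on $\mathcal I$, and $g(x;\Theta)$ is uniformly continuous on compact sets. A ReLU network $f$ that is sufficiently close to $\Theta$ therefore keeps the error below $\epsilon$.
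\end{proof}

\end{document}
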